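# Sharp average Lipschitz constants for approximate solutions of smoothly parametrized convex vector optimization problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantitative stability theory asks how fast solutions move when the data are perturbed. The known estimates for $\varepsilon$-approximate solution maps of vector equilibrium problems, including those of Dai, Duy and Tam, give a Lipschitz constant of order $1/\varepsilon$. We determine how far this order can be improved on average over a parameter interval for vector optimization problems. The constraint set is a fixed bounded convex subset of a normed space. The objective has $m$ criteria, is cone-convex, has two bounded derivatives in the parameter, and its scalarizations attain their minima. The worst-case Hausdorff length of the approximate solution map then has exact order $\varepsilon^{-1/2}$, $\varepsilon^{-3/4}$, $1/(\varepsilon\log(1/\varepsilon))$ and $1/\varepsilon$ for $m=1$, $m=2$, $m=3$ and $m\ge4$, respectively. The lower bounds are attained by linear programs in $\mathbb R^{m+2}$. The upper bounds also hold when cone-convexity is replaced by the lower level quasiconcavity and convexlikeness assumptions of Dai, Duy and Tam. For $m\ge4$, one fixed convex problem has speed of order $1/\varepsilon$ at every parameter and every small tolerance.

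**Key words:** Vector equilibrium problem, vector optimization, approximate solution, Lipschitz continuity, linear scalarization, lower bound

## INTRODUCTION

Approximate solution sets are often stable when exact ones are not. Their Lipschitz behavior in convex minimization was established in [5]. Hölder and Lipschitz estimates for scalar equilibrium problems were obtained in [2, 10], and for cone-concave vector equilibrium problems in [3]. Dai, Duy and Tam [8] recently proposed cone-lower level quasiconcavity as a substitute for cone-concavity. They estimate each linearly scalarized solution map and then pass to the union over all weights with the same constant. For a constraint set of diameter $\rho$ and data that are $h$-Lipschitz in the parameter, their local constant is $\rho h/\varepsilon$, whatever the number of criteria.

At an individual parameter this order is easily attained. The $\varepsilon$-minimizers of $\mu x$ on $[0,1]$ form the interval $[0,\min\{1,\varepsilon/\mu\}]$, which has speed $1/\varepsilon$ at $\mu=\varepsilon$. However, this interval travels a total distance less than $1$. The question is therefore whether the speed $1/\varepsilon$ can be sustained. For scalar optimization there is evidence that it cannot. If the objective is concave in the parameter, then $O(\varepsilon^{-1/2})$ points suffice to provide one $\varepsilon$-solution for every parameter, and this is sharp [9]; see also [11]. Those results concern a selection of solutions. We know of no corresponding estimate for the whole solution set of a vector problem.

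This paper answers the question for convex vector optimization problems with a fixed bounded constraint set, attained scalarized minima, and $C^2$ dependence on a parameter in $[0,1]$. With $m$ criteria, the worst-case average speed has exact order

$$
R_m(\varepsilon):=\begin{cases}\varepsilon^{-1/2},&m=1,\\ \varepsilon^{-3/4},&m=2,\\ \big(\varepsilon\log(1/\varepsilon)\big)^{-1},&m=3,\\ \varepsilon^{-1},&m\ge4.\end{cases}
$$

This holds for every pointed closed convex cone in $\mathbb R^m$ with nonempty interior. Each scalarized map has average speed $O(\varepsilon^{-1/2})$, so the larger orders arise entirely from the union over weights. For general equilibrium problems under the hypotheses of [8], an example in Hilbert space shows that no improvement is possible, even with affine dependence on the parameter.

Section 2 contains the assumptions and two auxiliary lemmas. Section 3 proves the upper and lower bounds and examines the role of the assumptions.

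## PRELIMINARIES

Let $K$ be a nonempty convex subset of a normed space $X$. Let $Y=\mathbb R^m$ with Euclidean norm $|\cdot|$, let $C\subset Y$ be a pointed closed convex cone, and let $e\in\operatorname{int}C$. We write $\mathcal H^*(E,E')=\sup_{x\in E}d(x,E')$, and $\mathcal H$ for the Hausdorff distance. Put

$$B:=\{\xi\in C^*:\langle\xi,e\rangle=1\},\qquad A:=1+\max_{\xi\in B}|\xi|,$$

where $C^*$ is the dual cone. The set $B$ is compact and convex, of dimension $m-1$. The letter $c$ denotes positive constants depending only on $(C,e)$, which may change from line to line.

For $f:K\times K\times[0,1]\to Y$, the approximate solution sets of the weak vector equilibrium problem and of its scalarizations are

$$S(\varepsilon,\mu):=\{x\in K: f(x,y,\mu)+\varepsilon e\notin-\operatorname{int}C\ \ \forall y\in K\},$$

$$S_\xi(\varepsilon,\mu):=\{x\in K:\langle\xi,f(x,y,\mu)\rangle+\varepsilon\ge0\ \ \forall y\in K\}.$$

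**Definition 2.1.** The *length* of the approximate solution map is

$$\operatorname{Len}(\varepsilon):=\sup_{0=\mu_0<\dots<\mu_n=1}\ \sum_{i=1}^n\mathcal H\big(S(\varepsilon,\mu_{i-1}),S(\varepsilon,\mu_i)\big).$$

If $S(\varepsilon,\cdot)$ is Lipschitz, its speed $\lim_{\mu'\to\mu}\mathcal H(S(\varepsilon,\mu),S(\varepsilon,\mu'))/|\mu'-\mu|$ exists almost everywhere and has integral $\operatorname{Len}(\varepsilon)$ [1, Section 1.1]. Thus the length is the average Lipschitz constant.

Except in Example 3.6, we consider vector optimization problems, that is,

$$f(x,y,\mu)=F(y,\mu)-F(x,\mu).$$

We use the following assumptions.

**(H1)** $\operatorname{diam}K\le1$, each $F(x,\cdot)$ is of class $C^2$, and $|F|,|\partial_\mu F|,|\partial_\mu^2F|\le1$.

**(H2)** For every $\mu$, the map $F(\cdot,\mu)$ is $C$-convexlike, i.e., $F(K,\mu)+C$ is convex. Moreover, $S_\xi(0,\mu)\neq\emptyset$ for every $\xi\in B$.

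**(H3)** One of the following holds.

- (a) For all $y,\mu$, the set $\{(x,\varepsilon)\in K\times(0,\infty):f(x,y,\mu)+\varepsilon e\notin-\operatorname{int}C\}$ is convex.
- (b) For all $\mu$, the map $F(\cdot,\mu)$ is $C$-convex, i.e., $f$ is $C$-concave in $x$.

The value $1$ in (H1) is a normalization. Condition (a) is the lower level quasiconcavity assumption of [8], and (b) is the concavity assumption of [3].

**Remark 2.2.** For $m=1$, (b) implies (a). In general neither implies the other. Take $C=\mathbb R^2_+$ and $e=(1,1)$.

The map $F(x)=x$ on $[0,1]^2$ satisfies (b). It violates (a), as one sees from $y=0$, $\varepsilon=1/4$ and the midpoint of $(1,0)$ and $(0,1)$.

The map $F(x)=(0,x(1-x))$ on $[0,1]$ satisfies (a) but not (b). For $y=0$ and $\xi=(0,1)$, the set $\{(x,\varepsilon):\langle\xi,f(x,y)\rangle+\varepsilon\ge0\}$ is not convex. Hence Lemma 2.6 of [8] does not hold as stated, and we do not use it.

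For $x\in K$ and $p=(\xi,\mu)\in B\times[0,1]$, define

$$\Phi_x(p):=\langle\xi,F(x,\mu)\rangle,\qquad V(p):=\inf_{y\in K}\Phi_y(p),$$

$$G_x:=\Phi_x-V\ge0,\qquad g(x,\mu):=\min_{\xi\in B}G_x(\xi,\mu).$$

The next lemma collects standard facts. Part (ii) is the scalarization lemma of [3], and (iii) uses Robinson's segment argument [13].

**Lemma 2.3.** *Assume (H1)–(H3), and let $\varepsilon>0$.*

*(i) The gradient $\nabla\Phi_x$ is bounded by $A$ and is $A$-Lipschitz. The function $G_x$ is $2A$-Lipschitz, and $G_x+A|\cdot|^2$ is convex.*

*(ii) $S(\varepsilon,\mu)=\bigcup_{\xi\in B}S_\xi(\varepsilon,\mu)=\{x\in K:g(x,\mu)\le\varepsilon\}$.*

*(iii) $d(x,S(\varepsilon,\mu))\le\varepsilon^{-1}\max\{g(x,\mu)-\varepsilon,0\}$ for $x\in K$.*

*In particular, $S(\varepsilon,\cdot)$ is $2A/\varepsilon$-Lipschitz.*

*Proof.* (i) By (H1), the gradient and Hessian of $\Phi_x$ have norm at most $1+|\xi|$. Now use $G_x=\sup_y(\Phi_x-\Phi_y)$.

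(ii) If $x\in S(\varepsilon,\mu)$, the open convex set $F(x,\mu)-\varepsilon e-\operatorname{int}C$ misses the convex set $F(K,\mu)+C$. A normalized separating functional $\xi$ lies in $B$ and satisfies $G_x(\xi,\mu)\le\varepsilon$. The converse holds because every $\xi\in B$ is negative on $-\operatorname{int}C$.

(iii) Suppose $\gamma:=g(x,\mu)=G_x(\xi,\mu)>\varepsilon$. Take $x_0\in S_\xi(0,\mu)$ and $0<\delta<\varepsilon$. The pairs $(x,\gamma)$ and $(x_0,\delta)$ belong to the graphs of both $S(\cdot,\mu)$ and $S_\xi(\cdot,\mu)$ over $(0,\infty)$. The first graph is convex under (a), and the second under (b). Therefore

$$x+\frac{\gamma-\varepsilon}{\gamma-\delta}(x_0-x)\in S(\varepsilon,\mu).$$

Let $\delta\to0$ and use $\operatorname{diam}K\le1$. $\square$

The orders $R_m$ come from a packing problem. Let $N_d(\eta)$ be the largest number of terms in a sequence $(z_i)$ in $[0,1]^d$ such that

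$$|z_i-z_j|^2\ge\eta|i-j|\quad\text{for all }i,j.$$

This is a discrete version of the problem of critical values of $C^{1,1}$ functions. The constructions below are of Whitney's type [14]. The planar upper bound is a quantitative counterpart of Bates' theorem [7], and the use of isoperimetry at successive scales has a precedent in [6]. The lemma is a tool here, and we claim no priority for it.

**Lemma 2.4.** *For $0<\eta\le1/2$, with constants depending only on $d$,*

$$N_0(\eta)=1,\quad N_1(\eta)\asymp\eta^{-1/2},\quad N_2(\eta)\asymp\frac1{\eta\log^2(1/\eta)},\quad N_d(\eta)\asymp\eta^{-1}\ \ (d\ge3).$$

*Equivalently, $N_{m-1}(\eta)\asymp\eta R_m(\eta)^2$.*

*Proof.* The case $d=0$ is trivial. For $d=1$, the points must be $\sqrt\eta$-separated, and $z_i=i\sqrt\eta$ satisfies the condition. For every $d$, comparing the first and last points gives $N_d(\eta)\le1+d/\eta$. Since $N_d$ is monotone, it suffices to prove the remaining lower bounds along a sequence $\eta_k\to0$ with bounded successive ratios.

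*Step 1. Lower bound for $d\ge3$.* Fix a bijection $\nu:\{-1,1\}^3\to\{0,\dots,7\}$. For a nonempty finite word $\sigma=(\sigma_1,\dots,\sigma_k)$ with letters in $\{-1,1\}^3$, put

$$z_\sigma:=\sum_{r=1}^k(2/5)^r\sigma_r\in[-1,1]^3,\qquad \mu_\sigma:=-1+2\sum_{r=1}^k8^{-r}\nu(\sigma_r).$$

Suppose that $\sigma$ and $\tau$ first differ at position $r$, possibly because one of them has ended. Since $\sum_{j>r}(2/5)^j=\frac23(2/5)^r$, we have $|z_\sigma-z_\tau|\ge\frac13(2/5)^r$. Hence

$$|z_\sigma-z_\tau|^2\ge\frac{8^{-r}}9\ge\frac{|\mu_\sigma-\mu_\tau|}{144}.\tag{1}$$

For words of length $k$, the numbers $\mu_\sigma$ run through all points of $-1+2\cdot8^{-k}\mathbb Z$ in $[-1,1)$. Ordering these words by $\mu_\sigma$ and rescaling gives $N_3(8^{-k}/288)\ge8^k$.

*Step 2. Lower bound for $d=2$.* For $0\le i<4^k$, write $i=\sum_{r<k}4^r(\alpha_r+2\beta_r)$ with $\alpha_r,\beta_r\in\{0,1\}$, and put

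$$z_i:=\sum_{r=0}^{k-1}(r+2)2^r(\alpha_r,\beta_r).$$

We have $\sum_{l<r}(l+2)2^l=r2^r$, so these points lie in $[0,k2^k]^2$. If $r$ is the highest position at which the base-four digits of $i$ and $j$ differ, the same identity gives $|z_i-z_j|^2\ge4^{r+1}>|i-j|$. Thus $N_2(k^{-2}4^{-k})\ge4^k$.

*Step 3. Upper bound for $d=2$.* Consider planar sequences $z_1,\dots,z_{4^k}$ with $|z_i-z_j|^2\ge|i-j|$. Put

$$\delta(z):=\min_i|z-z_i|,\qquad U:=\{z:8\delta(z)^2<4^k\}.$$

Let $a_k$ be the infimum of $4^{-k}\operatorname{area}U$ over all such sequences, so that $a_0=\pi/8$. We claim that

$$a_k\ge\frac1{224}\sum_{j<k}\sqrt{a_j}.\tag{2}$$

Fix a sequence and $j<k$. Split the indices into $4^{k-j-1}$ consecutive blocks $I$ of length $4^{j+1}$. Define $\psi_I(i):=d(i,\mathbb Z\setminus I)$ and

$$u_I(z):=\max\Big\{0,\ \max_{i\in I}\big(\psi_I(i)-4|z-z_i|^2\big)\Big\}.$$

These functions are Lipschitz and compactly supported. Since $\psi_I\le2\cdot4^j$, the set $\{u_I>0\}$ lies in $U\cap\{\delta<2^j\}$.

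The sets $\{u_I>0\}$ are pairwise disjoint. Indeed, a point $z$ common to two of them would give $i\in I$ and $l\in I'$ with

$$|i-l|\le2|z-z_i|^2+2|z-z_l|^2<\tfrac12\big(\psi_I(i)+\psi_{I'}(l)\big)\le|i-l|.$$

Suppose that $u_I(z)>0$, that $i$ attains the maximum, and that $z_l$ is a point of the whole sequence nearest to $z$. Then $\psi_I(i)-4|z-z_i|^2\ge\psi_I(l)-4\delta(z)^2$, whether or not $l\in I$. Since $\psi_I$ is $1$-Lipschitz,

$$4|z-z_i|^2\le4\delta(z)^2+|i-l|\le6\delta(z)^2+2|z-z_i|^2.$$

It follows that $|\nabla u_I|\le8\sqrt3\,\delta\le14\delta$ almost everywhere.

On the second quarter of $I$ we have $\psi_I\ge4^j$. By the definition of $a_j$, we get $u_I\ge4^j/2$ on a set of area at least $4^ja_j$. Apply the planar Sobolev inequality $\|u_I\|_2\le\|\nabla u_I\|_1$ and sum over the blocks:

$$4^{k-j-1}\,\frac{8^j}2\sqrt{a_j}\le14\int_{U\cap\{\delta<2^j\}}\delta .$$

Divide by $2^j$ and sum over $j<k$. Since $\sum_{j:\,2^j>\delta}2^{-j}\delta\le2$, this proves (2).

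Induction in (2) gives $\sqrt{a_k}\ge(k+1)/896$. Now let $n=N_2(\eta)$ and $4^k\le n<4^{k+1}$. Dilate an extremal sequence by $\eta^{-1/2}$ and keep its first $4^k$ terms. Since $n\le3/\eta$, the set $U$ lies in a square of side $3\eta^{-1/2}$. Hence $4^k(k+1)^2\le9\cdot896^2/\eta$. Thus $n\log^2n=O(1/\eta)$, which gives the required bound. $\square$

## LENGTH OF APPROXIMATE SOLUTION MAPS

We first prove the upper bound and then construct problems that attain it.

**Theorem 3.1.** *Assume (H1)–(H3), and let $0<\varepsilon\le1/2$. For every partition of $[0,1]$ and every $s>0$, the intervals $[\mu,\mu']$ of the partition with*

$$\mathcal H\big(S(\varepsilon,\mu),S(\varepsilon,\mu')\big)>s(\mu'-\mu)$$

*have total length at most $cR_m(\varepsilon)^2/s^2$. Consequently,*

$$\operatorname{Len}(\varepsilon)\le cR_m(\varepsilon).$$

*The constants do not depend on $X$, $K$ or $F$.*

*Proof.* The assumptions are invariant under $\mu\mapsto1-\mu$. It therefore suffices to treat the family $\mathcal I$ of intervals $I=[\mu_I,\mu_I+|I|]$ of the partition for which

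$$\mathcal H^*\big(S(\varepsilon,\mu_I),S(\varepsilon,\mu_I+|I|)\big)>s|I|.$$

Assume $\mathcal I\ne\emptyset$, and put $w:=s\varepsilon$.

*Step 1. A point and a weight for each interval.* For $I\in\mathcal I$, choose $x_I\in S(\varepsilon,\mu_I)$ at distance more than $s|I|$ from $S(\varepsilon,\mu_I+|I|)$. By (H1), $|I|<1/s$. By Lemma 2.3, there is $p_I=(\xi_I,\mu_I)$ such that

$$G_{x_I}(p_I)\le\varepsilon,\qquad G_{x_I}(\xi,\mu_I+|I|)>\varepsilon+w|I|\quad\text{for all }\xi\in B.\tag{3}$$

In particular, $w<2A$.

*Step 2. Comparison of two intervals.* Let $I$ precede $J$ in $\mathcal I$. Write $\Delta p=p_J-p_I$, and similarly for other quantities. Put $\theta:=|I|/\Delta\mu\in(0,1]$. The last coordinate of $p_I+\theta\Delta p$ is $\mu_I+|I|$. By (3) and the convexity of $G_{x_I}+A|\cdot|^2$,

$$\varepsilon+w|I|\le(1-\theta)\varepsilon+\theta G_{x_I}(p_J)+A\theta|\Delta p|^2.$$

Thus $G_{x_I}(p_J)\ge\varepsilon+w\Delta\mu-A|\Delta p|^2$. The function $E:=G_{x_I}-G_{x_J}=\Phi_{x_I}-\Phi_{x_J}$ therefore satisfies

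$$E(p_J)\ge w\Delta\mu-A|\Delta p|^2,\qquad E(p_I)\le\varepsilon.$$

Let $r_I:=\nabla\Phi_{x_I}(p_I)$. Taylor's formula for $\Phi_{x_I}$ at $p_I$ and for $\Phi_{x_J}$ at $p_J$ gives

$$E(p_J)-E(p_I)\le-\langle\Delta r,\Delta p\rangle+A|\Delta p|^2.$$

Write $2Ap_I-r_I=(v_I,u_I)\in\mathbb R^m\times\mathbb R$. Combining the last two displays,

$$w\Delta\mu\le\varepsilon+\langle\Delta v,\Delta\xi\rangle+\Delta u\,\Delta\mu.$$

We now change variables in the manner of Minty [12]. Let $\Pi$ be the orthogonal projection onto $e^\perp$, and put $z_I:=\frac12\Pi(v_I+\xi_I)$. Since $\Delta\xi\in e^\perp$, we have $\langle\Delta v,\Delta\xi\rangle=\langle\Pi\Delta v,\Delta\xi\rangle\le|\Delta z|^2$. Hence

$$(w-\Delta u)\Delta\mu\le\varepsilon+|\Delta z|^2.\tag{4}$$

Here $|u_I|\le3A$. All $z_I$ lie in a cube in $e^\perp\cong\mathbb R^{m-1}$ whose side $A_1\ge1$ depends only on $A$.

*Step 3. Counting.* Cover $[-3A,3A]$ by at most $14A/w$ intervals of length $w/2$, and divide $\mathcal I$ into classes according to the value of $u_I$. Within a class, (4) gives

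$$\tfrac w2|\Delta\mu|\le\varepsilon+|\Delta z|^2.$$

In each class, choose a maximal subfamily $I_1,\dots,I_n$, listed from left to right, whose left endpoints are at least $4/s$ apart. Then

$$|z_{I_k}-z_{I_l}|^2\ge2\varepsilon|k-l|-\varepsilon\ge\varepsilon|k-l|\qquad(k\neq l).$$

By Lemma 2.4, $n\le N_{m-1}(\varepsilon/A_1^2)\le c\varepsilon R_m(\varepsilon)^2$. By maximality and $|I|<1/s$, every interval of the class lies in some $[\mu_{I_k}-4/s,\mu_{I_k}+5/s]$. Therefore

$$\sum_{I\in\mathcal I}|I|\le\frac{14A}{s\varepsilon}\cdot\frac9s\cdot c\varepsilon R_m(\varepsilon)^2,$$

which proves the first assertion.

*Step 4. Integration.* Integrating the first assertion over $s$ bounds each sum in Definition 2.1 by

$$\int_0^\infty\min\{1,cR_m(\varepsilon)^2s^{-2}\}\,ds=2\sqrt c\,R_m(\varepsilon).\qquad\square$$

Our lower bounds all use the same objective. Let $X=\mathbb R^m\times\mathbb R\times\mathbb R$ with the Euclidean norm, and put

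$$F((a,b,t),\mu):=a+\mu be.\tag{5}$$

The last coordinate $t=t(x)$ does not enter the objective. It will be used to detect the motion of the solution set.

Let $0<w\le1$. For $q=(\xi_q,\mu_q)\in B\times[-1,1]$, define

$$x_q:=(|q|^2e-2\xi_q,\,-2\mu_q,\,0),\qquad x_q^\pm:=x_q\pm w(-\mu_qe,1,0),\qquad \hat x_q:=x_q+(0,0,1).$$

For $p=(\xi,\mu)$, direct computation gives

$$\Phi_{x_q}(p)=\Phi_{\hat x_q}(p)=|p-q|^2-|p|^2,\qquad \Phi_{x_q^\pm}(p)=\Phi_{x_q}(p)\pm w(\mu-\mu_q).\tag{6}$$

Given $\emptyset\neq P\subset Q\subset B\times[-1,1]$, let $K(P,Q,w)$ be the closed convex hull of the points $x_q$ with $q\in Q$ and the points $x_q^\pm,\hat x_q$ with $q\in P$.

**Lemma 3.2.** *The problem (5) on $K=K(P,Q,w)$ satisfies (H2) and (H3)(b). For $x\in K$ and $p=(\xi,\mu)\in B\times[0,1]$,*

$$V(p)+|p|^2=\min\Big\{\inf_{q\in Q}|p-q|^2,\ \inf_{q\in P}\big(|p-q|^2-w|\mu-\mu_q|\big)\Big\},\tag{7}$$

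$$G_x(p)\ge t(x)\inf_{q\in P}G_{\hat x_q}(p),\qquad G_{\hat x_q}(p)\ge w|\mu-\mu_q|\quad(q\in P).\tag{8}$$

*There is $D\ge1$, depending only on $(C,e)$, such that the problem on $K/D$ also satisfies (H1). Its solution set at tolerance $\varepsilon/D$ is $S(\varepsilon,\mu)/D$.*

*Proof.* The objective is linear in $x$, and $K$ is compact and convex, with a bound depending only on $(C,e)$. This gives (H2), (H3)(b) and the scaling statement. Formula (7) and the second inequality in (8) follow from (6). Both sides of the first inequality in (8) are affine in $x$, and the inequality holds at every generating point of $K$. $\square$

Rescaling changes only the constants, so we work with $K(P,Q,w)$ in the next two proofs. Lemma 2.3(ii) is unaffected by the rescaling. Fix a similarity $\iota:[-1,1]^{m-1}\to B$ with ratio $\kappa\in(0,1]$.

**Theorem 3.3.** *For every $m$, $C$ and $e$, there are $c,\varepsilon_0>0$ with the following property. For each $0<\varepsilon\le\varepsilon_0$, there is a polytope $K\subset\mathbb R^{m+2}$ on which (5) satisfies (H1), (H2) and (H3)(b), and for which*

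$$\mathcal H\big(S(\varepsilon,\mu),S(\varepsilon,\mu')\big)\ge c$$

*on at least $cR_m(\varepsilon)$ disjoint intervals $[\mu,\mu']\subset[0,1]$. In particular, $\operatorname{Len}(\varepsilon)\ge c^2R_m(\varepsilon)$.*

*Proof.* For small $\varepsilon$, put

$$n:=\min\Big\{N_{m-1}(4\varepsilon/\kappa^2),\ \Big\lfloor\frac1{16\varepsilon}\Big\rfloor\Big\},\qquad L:=\big\lfloor(16\varepsilon n)^{-1/2}\big\rfloor\ge1,$$

and let $T:=2nL$ and $w:=4\varepsilon T$. Then $w\le1/(2L)$, and $n\ge c\varepsilon R_m(\varepsilon)^2$ by Lemma 2.4. Using $\iota$, choose $\xi_0,\dots,\xi_{n-1}\in B$ with $|\xi_k-\xi_l|^2\ge4\varepsilon|k-l|$. Set

$$P:=\Big\{\Big(\xi_k,\frac{2nj+k}T\Big):0\le k<n,\ 0\le j<L\Big\},\qquad K:=K(P,P,w).$$

We claim that

$$|q-q'|^2\ge w|\mu_q-\mu_{q'}|\qquad(q,q'\in P).\tag{9}$$

If the two points have the same index $j$, this is the defining property of the $\xi_k$. Otherwise $|\mu_q-\mu_{q'}|\ge n/T=1/(2L)\ge w$, and the last coordinate alone gives (9).

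Let $q\in P$. By (7) and (9), $V(q)=-|q|^2$. Hence $G_{\hat x_q}(q)=0$ and $\hat x_q\in S(\varepsilon,\mu_q)$.

At $\mu':=\mu_q+1/(2T)$, we have $w|\mu'-\mu_{q'}|\ge2\varepsilon$ for every $q'\in P$. By (8), $g(x,\mu')\ge2\varepsilon\,t(x)$ on $K$. Thus $t\le1/2$ on $S(\varepsilon,\mu')$, whereas $t(\hat x_q)=1$. Therefore

$$\mathcal H\big(S(\varepsilon,\mu_q),S(\varepsilon,\mu')\big)\ge\tfrac12.$$

The intervals $[\mu_q,\mu_q+1/(2T)]$ are disjoint and lie in $[0,1]$. Their number is $nL\ge\frac18\sqrt{n/\varepsilon}\ge cR_m(\varepsilon)$. $\square$

The polytope above depends on $\varepsilon$. With four or more criteria, a single problem works for all small tolerances and all parameters.

**Theorem 3.4.** *Let $m\ge4$. There are $c,\varepsilon_0>0$ and a compact convex set $K\subset\mathbb R^{m+2}$, on which (5) satisfies (H1), (H2) and (H3)(b), such that*

$$\liminf_{\mu'\downarrow\mu}\frac{\mathcal H\big(S(\varepsilon,\mu),S(\varepsilon,\mu')\big)}{\mu'-\mu}\ge\frac c\varepsilon\qquad\text{for all }\mu\in[0,1),\ 0<\varepsilon\le\varepsilon_0.$$

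*Proof.* We use the words from Step 1 of Lemma 2.4. Put

$$\xi_\sigma:=\iota(z_\sigma,0),\qquad q_\sigma:=(\xi_\sigma,\mu_\sigma),\qquad w:=\kappa^2/20000.$$

Let $P$ consist of all $q_\sigma$, let $Q:=B\times[-1,1]$, and let $K:=K(P,Q,w)$. By (7), $V(p)\le-|p|^2$, so

$$G_x(p)\ge\Phi_x(p)+|p|^2.\tag{10}$$

Fix $0<\varepsilon\le w^2/2$ and $\mu\in[0,1)$.

*Step 1. Choice of a weight.* Take $k\ge1$ with $2\cdot8^{-k}\le\varepsilon/w<16\cdot8^{-k}$. Words of length $k$ give a grid of spacing $2\cdot8^{-k}$ in $[-1,1)$, so one of them, $\sigma$, satisfies

$$\gamma:=w(\mu-\mu_\sigma)\in[\varepsilon,2\varepsilon).$$

Every other word $\tau$ first differs from $\sigma$ at a position $r\le k+1$. By (1) and the choice of $w$,

$$|\xi_\sigma-\xi_\tau|^2\ge16\varepsilon,\qquad|\xi_\sigma-\xi_\tau|^2\ge2w|\mu_\sigma-\mu_\tau|.\tag{11}$$

*Step 2. A solution at $\mu$.* Let $p:=(\xi_\sigma,\mu)$. For $\tau\ne\sigma$, (11) gives

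$$|p-q_\tau|^2-w|\mu-\mu_\tau|\ge\tfrac12|\xi_\sigma-\xi_\tau|^2-\gamma\ge0.$$

For $\tau=\sigma$ the left-hand side is nonpositive, because $0<\mu-\mu_\sigma\le w$. By (7), the point $x^-_{q_\sigma}$ attains $V(p)$. Consequently,

$$x:=\frac\varepsilon\gamma\,\hat x_{q_\sigma}+\Big(1-\frac\varepsilon\gamma\Big)x^-_{q_\sigma}$$

satisfies $G_x(p)=\varepsilon$. Thus $x\in S(\varepsilon,\mu)$ and $t(x)=\varepsilon/\gamma$.

*Step 3. Distance to the later solutions.* Take $\mu'\in(\mu,1]$ with $\gamma':=w(\mu'-\mu_\sigma)\le2\varepsilon$. Let $x'\in S(\varepsilon,\mu')$, and choose $p'=(\xi',\mu')$ with $G_{x'}(p')\le\varepsilon$.

*Case 1:* $|\xi'-\xi_\sigma|>2\sqrt\varepsilon$. By (6) and (10), $G_x(p')\ge|p'-q_\sigma|^2-\gamma'>2\varepsilon$. Hence

$$\varepsilon<\Phi_x(p')-\Phi_{x'}(p')\le A|x-x'|.$$

*Case 2:* $|\xi'-\xi_\sigma|\le2\sqrt\varepsilon$. For $\tau\neq\sigma$, (10) and (11) give $G_{\hat x_{q_\tau}}(p')\ge4\varepsilon\ge\gamma'$. By (8), the bound $\gamma'$ also holds for $\tau=\sigma$, and therefore $t(x')\le\varepsilon/\gamma'$. Hence

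$$|x-x'|\ge\frac\varepsilon\gamma-\frac\varepsilon{\gamma'}\ge\frac{w(\mu'-\mu)}{4\varepsilon}.$$

The two cases yield

$$\mathcal H\big(S(\varepsilon,\mu),S(\varepsilon,\mu')\big)\ge\min\Big\{\frac\varepsilon A,\ \frac{w(\mu'-\mu)}{4\varepsilon}\Big\}.$$

Divide by $\mu'-\mu$ and let $\mu'\downarrow\mu$. $\square$

We can now compare the solution map with its scalarizations.

**Corollary 3.5.** *Over all problems satisfying (H1), (H2) and (H3)(b), the supremum of $\operatorname{Len}(\varepsilon)$ has exact order $R_m(\varepsilon)$ as $\varepsilon\to0$. For every such problem, every $\xi\in B$ and $0<\varepsilon\le1/2$, the map $S_\xi(\varepsilon,\cdot)$ has length at most $c\varepsilon^{-1/2}$.*

*Proof.* The first statement follows from Theorems 3.1 and 3.3. For the second, apply Theorem 3.1 with $m=1$ to the objective $\langle\xi,F\rangle/A$ at tolerance $\varepsilon/A$. $\square$

The next two examples satisfy all hypotheses of [8, Corollary 3.7]. They show that Theorem 3.1 needs both the optimization structure and more than Lipschitz dependence on the parameter. In both, $Y=\mathbb R$, $C=\mathbb R_+$ and $e=1$.

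**Example 3.6.** Let $K$ be the unit ball of complex $L^2(-1,1)$, regarded as a real space, and let

$$f(x,y,\mu):=\operatorname{Im}\int_{-1}^1(t-\mu)\,x(t)\overline{y(t)}\,dt.$$

This bifunction is bilinear, skew-symmetric and affine in $\mu$. Its solution sets are

$$S(\varepsilon,\mu)=\{x\in K:\|(t-\mu)x\|\le\varepsilon\}.$$

Let $\mu<\mu'$ and $0<\delta<\varepsilon\le1$. A unit vector supported in $[\mu-\varepsilon,\mu-\varepsilon+\delta]$ belongs to $S(\varepsilon,\mu)$. The restriction of any element of $S(\varepsilon,\mu')$ to this interval has norm at most $\varepsilon/(\varepsilon+\mu'-\mu-\delta)$. Letting $\delta\to0$ gives

$$\mathcal H\big(S(\varepsilon,\mu),S(\varepsilon,\mu')\big)\ge\frac{\mu'-\mu}{\varepsilon+\mu'-\mu}.$$

Hence $\operatorname{Len}(\varepsilon)\ge1/\varepsilon$. The order in [8] thus cannot be improved on average for general equilibrium problems.

**Example 3.7.** Let $K=[0,1]$ and $F(x,\mu)=2\varepsilon x\sin(\mu/(2\varepsilon))$, with $\varepsilon\le1/2$. All of (H1)–(H3) hold, except for the bound on $\partial^2_\mu F$. The set $S(\varepsilon,\mu)$ equals $[0,1/2]$ when the sine is $1$, and $[1/2,1]$ when it is $-1$. Hence $\operatorname{Len}(\varepsilon)\ge c/\varepsilon$ for small $\varepsilon$.

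**Remark 3.8.** Theorem 3.1 holds under either alternative in (H3). For $m=1$, the examples of Theorem 3.3 satisfy both, so the order $\varepsilon^{-1/2}$ is also sharp under the lower level quasiconcavity of [8]. For $m\ge2$, we have proved sharpness under (b) only. We do not determine the exact order under (a) alone.

In fact, no example as in Theorem 3.4 can satisfy (a). Assume (H1), (H2) and (a), with $K$ compact and $F(\cdot,\mu)$ continuous. Fix $\mu$. By compactness, as in Berge's theorem [4],

$$\omega(\varepsilon):=\mathcal H^*\big(S(2\varepsilon,\mu),S(0,\mu)\big)\to0\qquad(\varepsilon\to0).$$

If $\delta:=2A|\mu'-\mu|<\varepsilon$, then both $S(\varepsilon,\mu)$ and $S(\varepsilon,\mu')$ lie between $S(\varepsilon-\delta,\mu)$ and $S(\varepsilon+\delta,\mu)$. Under (a), the point $x_0$ in the proof of Lemma 2.3(iii) may be any point of $S(0,\mu)$. The last two sets are therefore within Hausdorff distance $2\delta\,\omega(\varepsilon)/\varepsilon$. So the speed at each fixed parameter is $o(1/\varepsilon)$ under (a), whereas under (b) it can have order $1/\varepsilon$ at every parameter when $m\ge4$.
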